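\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{{\rm TV}^{(2)}}
\newcommand{\BV}{{\rm BV}^{(2)}(\mathbb{R})}
\newcommand{\Lip}{{\rm Lip}(\mathbb{R})}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of the Representer Theorem for Lipschitz-Regularized Univariate Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aziznejad, Debarre, and Unser described all solutions of one-dimensional regression with a Lipschitz penalty. They showed that these include every interpolant of the fitted values whose second-order total variation is minimal. Their proof uses an abstract representer theorem and a classification of those interpolants by dual certificates. We prove the full theorem without either tool. The key is one inequality: when the connect-the-dots interpolant is replaced by any other, the Lipschitz constant grows by no more than the second-order total variation does. We obtain it by inserting and deleting entries in a finite list of slopes. We also give short, self-contained proofs of the two companion theorems, on the Lipschitz-constrained problem and on the sparsest solution.
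\end{abstract}

{\bf Keywords:} Representer theorems, Lipschitz constant, second-order total variation, linear splines, sparsity.

\section{Introduction}
Given data $(x_m,y_m)\in\R^2$, $m=1,\ldots,M$, a regularized regression scheme selects a function $f$ that minimizes
\begin{equation}
\sum_{m=1}^M E(f(x_m),y_m)+\lambda R(f),
\end{equation}
where $E$ is a loss and $\lambda>0$. Two regularizers $R$ matter here. The Lipschitz constant $L(f)$ measures the stability of the model. The second-order total variation $\TV(f)$ favors continuous and piecewise-linear (CPWL) models with few knots.

The main theorem of Aziznejad, Debarre, and Unser \cite[Theorem 2]{ADU} describes the solution set for $R=L$. Its central assertion links the two regularizers: \emph{every} interpolant that minimizes $\TV$ also minimizes $L$. Through this link, they also solve the problem with a $\TV$ penalty and a Lipschitz constraint, and they find a sparsest solution of each problem \cite[Theorems 3 and 4]{ADU}.

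\subsection{Optimality of Linear Splines}
It has long been known that connecting the dots minimizes $\TV$ among interpolants; see Koenker {\it et al.} \cite[Theorem 1]{KNP} and Mammen and van de Geer \cite[Proposition 7]{MvdG}. The reason is the mean-value theorem, which makes the derivative of an interpolant pass through the successive slopes of the data. The same function clearly minimizes $L$. The difficulty is that $\TV$ usually has infinitely many other minimizers, which need not be CPWL.

\subsection{Existing Proofs}
The proof in \cite{ADU} identifies a predual of the Lipschitz space through the theory of native spaces \cite{UF} and obtains existence from the abstract representer theorem of \cite{U}. It then bounds the slopes of the $\TV$ minimizers interval by interval. This last step rests on their complete classification by Debarre {\it et al.} \cite[Theorem 2]{DDUF}, which is derived from dual certificates. The later extension to general slope constraints by Unser {\it et al.} \cite{UGD} relies on the same classification.

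\subsection{Our Contributions}
We show that no classification is needed. If $f_{\bz}$ connects the dots and $f$ is any other interpolant, then
\begin{equation}\label{eq:intro}
0\le L(f)-L(f_{\bz})\le \TV(f)-\TV(f_{\bz}).
\end{equation}
For a minimizer of $\TV$, the right-hand side vanishes, and the link follows. To prove \eqref{eq:intro}, we carry one additional value of the derivative through the classical mean-value argument. We also dispense with the abstract existence theory. The finite-dimensional problems that serve for computation in \cite{ADU} already yield the whole solution sets, by the reduction that is customary for smoothing splines \cite{KNP}.

Inequality \eqref{eq:intro} and its use are, to our knowledge, new. The remaining steps adapt known elementary arguments, which we credit and write out. Beyond basic analysis, we invoke only the Banach--Alaoglu theorem, and only for the assertions of weak*-compactness.

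\subsection{Connection to Neural Networks}
The CPWL minimizers of $\TV$ are the interpolating two-layer ReLU networks, with a free skip connection, whose weights have the least Euclidean norm \cite{SESS,H}. For these networks, Hanin \cite[Section 1.2]{H} obtained the sharp Lipschitz bound, again from a complete description of the minimizers. He also gave a direct argument that compares the derivative with the slopes of the data, but loses a factor of $7$. Our argument is direct and loses nothing. It also covers interpolants that are not CPWL, or that are only nearly optimal.

\subsection{Outline}
Section \ref{sec:prelim} fixes the notation. Section \ref{sec:main} states the inequality and the representer theorems, and Section \ref{sec:sparse} treats sparsity. An example follows in Section \ref{sec:example}, and the proofs are in the appendices. Theorems \ref{thm:lip}--\ref{thm:sparse} carry the same numbers as in \cite{ADU}.

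\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Data and Canonical Interpolant}
We fix $x_1<\cdots<x_M$ with $M\ge2$, as is implicit in \cite{ADU}. Each function $E(\cdot,y_m):\R\to\R$ is assumed to be strictly convex and coercive. It is then continuous and bounded below, so that
$$F(\bv)=\sum_{m=1}^M E(v_m,y_m)$$
is continuous, strictly convex, and coercive on $\R^M$.

We write $Sf=(f(x_1),\ldots,f(x_M))$ for the samples of $f$. To $\bz\in\R^M$, we associate the slopes $s_m=(z_{m+1}-z_m)/(x_{m+1}-x_m)$, $1\le m\le M-1$, and the two seminorms
\begin{equation}
\Lambda(\bz)=\max_{1\le m\le M-1}|s_m|,\qquad T(\bz)=\sum_{m=2}^{M-1}|s_m-s_{m-1}|.
\end{equation}
The canonical (connect-the-dots) interpolant is
\begin{equation}\label{eq:cano}
f_{\bz}(x)=z_1+s_1(x-x_1)+\sum_{m=2}^{M-1}a_m(x-x_m)_+,\qquad a_m=s_m-s_{m-1}.
\end{equation}
With $L(f)=\sup_{a\ne b}|f(b)-f(a)|/|b-a|$, it is immediate that
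\begin{equation}\label{eq:trivial}
L(f)\ge\Lambda(Sf)\quad\text{for every } f,\qquad L(f_{\bz})=\Lambda(\bz).
\end{equation}

\subsection{Second-Order Total Variation}
Let $\Lip=\{f:L(f)<\infty\}$. The space $\BV$ consists of the continuous functions whose distributional second derivative $w={\rm D}^2f$ is a finite signed measure, and $\TV(f)=|w|(\R)$. In particular, $\TV(f_{\bz})=T(\bz)$. The function $f$ is CPWL when $w$ has finite support, and the points of this support are its knots.

For $f\in\BV$, we use the everywhere-defined version $u(t)=u_0+w((-\infty,t])$ of ${\rm D}f$, where $u_0$ is a constant. It is bounded and satisfies
\begin{equation}\label{eq:u}
f(b)-f(a)=\int_a^b u(t)\,{\rm d}t,\qquad \sum_{k=1}^{n-1}|u(t_{k+1})-u(t_k)|\le\TV(f)
\end{equation}
whenever $t_1\le\cdots\le t_n$. Hence, $L(f)\le\sup|u|<\infty$.

For $a<b<c$, let $\varphi$ be the hat function with support $[a,c]$ and peak $\varphi(b)=1$. Averaging $u$ over $(b,c)$ and over $(a,b)$, we get from Fubini's theorem that
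\begin{equation}\label{eq:hat}
\frac{f(c)-f(b)}{c-b}-\frac{f(b)-f(a)}{b-a}=\int\varphi\,{\rm d}w.
\end{equation}
We denote by $\varphi_m$ the hat function of $(x_{m-1},x_m,x_{m+1})$.

\subsection{Weak* Topologies}\label{sec:weak}
The maps $f\mapsto({\rm D}f,f(x_1))$ and $f\mapsto({\rm D}^2f,f(x_1),f(x_2))$ identify $\Lip$ and $\BV$ with the duals of $L_1(\R)\times\R$ and $\mathcal{C}_0(\R)\times\R^2$, respectively. Each evaluation $f\mapsto f(x)$ is weak*-continuous. In the first space, this follows from $f(x)=f(x_1)+\int_{x_1}^x{\rm D}f$. In the second, it follows from \eqref{eq:hat} at the points $x_1,x_2,x$, taken in increasing order.\footnote{These are the topologies used in \cite{ADU,DDUF}. In $\BV$, the coordinates $f(0),f(1)$ can replace $f(x_1),f(x_2)$, since all evaluations are continuous for either choice. In $\Lip$, \cite{ADU} uses a Gaussian average of $f$ in place of $f(x_1)$. By Fubini's theorem, the two differ by the pairing of ${\rm D}f$ with an $L_1$ function.} Therefore, for any $r\ge0$, the sets
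\begin{equation}\label{eq:slices}
\begin{gathered}
\{f\in\Lip: Sf=\bz,\ L(f)\le r\},\\
\{f\in\BV: Sf=\bz,\ \TV(f)\le r\}
\end{gathered}
\end{equation}
are convex and weak*-compact. Indeed, in our coordinates, each is the product of a closed dual ball and a point, cut by weak*-closed hyperplanes, and the Banach--Alaoglu theorem applies.

\section{Representer Theorems for Lipschitz-Aware Learning}\label{sec:main}
Both representer theorems rest on the following comparison, which is \eqref{eq:intro}.

\begin{theorem}\label{thm:key}
If $f\in\BV$ and $\bz=Sf$, then
\begin{equation}\label{eq:key}
0\le L(f)-\Lambda(\bz)\le\TV(f)-T(\bz).
\end{equation}
\end{theorem}

The idea is to view the derivative of $f$ as a path on the real line, of length $\TV(f)$. This path passes through $s_1,\ldots,s_{M-1}$ in this order, which takes a length of at least $T(\bz)$. Any excursion outside the range of these slopes adds to that length. Appendix \ref{app:key} makes this precise with a finite list, so that jumps of the derivative need no separate treatment.

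\subsection{Lipschitz Regularization}
The main theorem concerns the set
\begin{equation}
\mathcal{V}_{\rm Lip}=\argmin_{f\in\Lip}\big(F(Sf)+\lambda L(f)\big).
\end{equation}

\begin{theorem}[{\cite[Theorem 2]{ADU}}]\label{thm:lip}
The set $\mathcal{V}_{\rm Lip}$ has the following properties.
\begin{enumerate}
\item It is nonempty, convex, and weak*-compact in $\Lip$.
\item For exactly one $\bz\in\R^M$, it equals $\argmin\{L(f): f\in\Lip,\ Sf=\bz\}$.
\item Its elements have the Lipschitz constant $L_{\min}=\Lambda(\bz)$, and it contains every $L_{\min}$-Lipschitz function with $Sf=\bz$.
\item Let $\mathcal{R}$ be the convex cone generated by $(1,L_{\min})$ and $(1,-L_{\min})$. Set $\mathcal{R}_m=(x_m,z_m)+\mathcal{R}$ and $\mathcal{L}_m=(x_m,z_m)-\mathcal{R}$ for $1\le m\le M$, and $\mathcal{R}_0=\mathcal{L}_{M+1}=\R^2$. Then, the union of the graphs of the elements of $\mathcal{V}_{\rm Lip}$ is
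$$\bigcup_{m=1}^{M+1}(\mathcal{R}_{m-1}\cap\mathcal{L}_m).$$
\item It contains a CPWL function, and it contains every solution of
\begin{equation}\label{eq:tvmin}
\min_{f\in\BV}\TV(f)\quad\text{s.t.}\quad Sf=\bz.
\end{equation}
\end{enumerate}
\end{theorem}

We prove this in Appendix \ref{app:lip}. Items 1--4 come from \eqref{eq:trivial} and a minimization over $\R^M$, and Item 5 is read off from \eqref{eq:key}.

\subsection{Lipschitz Constraint}
For a prescribed bound $\bar L\ge0$, the second formulation of \cite{ADU} is
\begin{equation}
\mathcal{V}_{\rm hyb}=\argmin_{f\in\BV,\ L(f)\le\bar L}\big(F(Sf)+\lambda\TV(f)\big).
\end{equation}

\begin{theorem}[{\cite[Theorem 3]{ADU}}]\label{thm:hyb}
For exactly one $\bz\in\R^M$, the set $\mathcal{V}_{\rm hyb}$ is the solution set of \eqref{eq:tvmin}, and its elements satisfy $\TV(f)=T(\bz)$. It is nonempty, convex, and weak*-compact in $\BV$. Each of its extreme points is CPWL with at most $M-1$ linear regions.
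\end{theorem}

The proof, in Appendix \ref{app:hyb}, uses the same reduction to $\R^M$. Theorem \ref{thm:key} is what allows the constraint on $f$ to be transferred to its samples.

\section{The Sparsest CPWL Solution}\label{sec:sparse}
Fix $\bz\in\R^M$. A \emph{run} is a maximal set of consecutive indices on which the coefficients $a_m$ of \eqref{eq:cano} are nonzero and of one sign. If the runs have the lengths $n_1,\ldots,n_J$, we set
\begin{equation}
K=\sum_{j=1}^J\lceil n_j/2\rceil.
\end{equation}
The sparsification of Debarre {\it et al.} \cite{DDUF} merges knots in pairs. Split each run into pairs of adjacent indices, with one singleton if its length is odd. For each pair, make in \eqref{eq:cano} the replacement
\begin{equation}\label{eq:merge}
a_m(x-x_m)_++a_{m+1}(x-x_{m+1})_+\ \longrightarrow\ (a_m+a_{m+1})(x-\tau)_+,
\end{equation}
where $\tau=(a_mx_m+a_{m+1}x_{m+1})/(a_m+a_{m+1})$. Let $f_{\rm sparse}$ be the result, for any such splitting.

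\begin{theorem}[{\cite[Theorem 4]{ADU}}]\label{thm:sparse}
The function $f_{\rm sparse}$ solves \eqref{eq:tvmin} and has $K$ knots. No CPWL function with $Sf=\bz$ has fewer.
\end{theorem}

Thus, any sparsest solution of \eqref{eq:tvmin}, however it is computed, is sparsest among all interpolants. With the vector $\bz$ of Theorem \ref{thm:lip} or \ref{thm:hyb}, it is a sparsest element of $\mathcal{V}_{\rm Lip}$ or $\mathcal{V}_{\rm hyb}$, respectively.

The proof in \cite{ADU} is an induction with three cases, supported by a geometric lemma with four more. A shorter count, based on the signs of the knots, is due to Boursier and Flammarion \cite[Section 5.1]{BF}. For completeness, Appendix \ref{app:sparse} derives their count from \eqref{eq:hat}.

\section{Example and Discussion}\label{sec:example}

\subsection{Sharpness}
Take the abscissas $0,1,2,3$ and $\bz=(1,0,0,1)$. The slopes are $-1,0,1$, so that $\Lambda(\bz)=1$ and $T(\bz)=2$. There is one run, of length two, and $f_{\rm sparse}(x)=|x-\frac32|-\frac12$. For $c\ge0$, the interpolant $f(x)=f_{\rm sparse}(x)+c(x-3)_+$ has $L(f)=1+c$ and $\TV(f)=2+c$. The upper bound in \eqref{eq:key} is therefore attained for every value of the excess.

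\subsection{Related Bounds}
With two arbitrary sampling points $a<b$, Theorem \ref{thm:key} reads
$$L(f)\le\TV(f)+\frac{|f(b)-f(a)|}{b-a}.$$
Taking the infimum over $a$ and $b$ gives the inequality of \cite[Theorem 1]{ADU}. That inequality and Item 5 of Theorem \ref{thm:lip}, which have unrelated proofs in \cite{ADU}, are thus two cases of one estimate.

\section{Conclusion}
The Lipschitz optimality of the interpolants with minimal second-order total variation can be established without knowing their shape. It suffices to count the variation that their derivative must spend on the slopes of the data. Together with a strictly convex minimization over the samples, this gives the solution sets of both learning problems of \cite{ADU}.

\appendix

\section{Proof of Theorem \ref{thm:key}}\label{app:key}
\begin{proof}
The first inequality is in \eqref{eq:trivial}. For the second, define the \emph{length} of a finite list of real numbers as the sum of the distances between neighboring entries. Deleting an entry cannot increase the length. Inserting, between two neighbors, a number that lies between their values leaves it unchanged.

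Fix $t\in\R$. Since $s_m$ is the mean of $u$ over $(x_m,x_{m+1})$, this interval contains points $p_m,q_m$ with
$$u(p_m)\le s_m\le u(q_m).$$
Sort the points $t,p_1,q_1,\ldots,p_{M-1},q_{M-1}$, keeping repetitions, and list the values of $u$ in that order. By \eqref{eq:u}, the length of this list is at most $\TV(f)$.

The entries that come from $(x_m,x_{m+1})$ are consecutive and include $u(p_m)$ and $u(q_m)$. Hence, $s_m$ lies between two neighbors among them, and we insert it there. Having done so for every $m$, we delete all the original entries except $u(t)$. What remains is the list $(s_1,\ldots,s_{M-1})$ with $u(t)$ added at some position, and its length is still at most $\TV(f)$.

Without $u(t)$, this list has the length $T(\bz)$. If $u(t)$ stands at an end, it adds its distance to $s_1$ or to $s_{M-1}$. If it stands between $s_m$ and $s_{m+1}$, it adds twice its distance to the segment that joins them. All the $s_m$ lie in $[-\Lambda(\bz),\Lambda(\bz)]$, so in either case
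$$\TV(f)\ge T(\bz)+|u(t)|-\Lambda(\bz).$$
We conclude by taking the supremum over $t$, since $L(f)\le\sup|u|$.
\end{proof}

\section{Proof of Theorem \ref{thm:lip}}\label{app:lip}
\begin{proof}
{\bf Items 1--3:} The function $F+\lambda\Lambda$ is continuous, strictly convex, and coercive on $\R^M$, so it has a unique minimizer $\bz$. By \eqref{eq:trivial}, every $f\in\Lip$ satisfies
$$F(Sf)+\lambda L(f)\ \ge\ F(Sf)+\lambda\Lambda(Sf)\ \ge\ F(\bz)+\lambda\Lambda(\bz).$$
Equality holds throughout if and only if $Sf=\bz$ and $L(f)=\Lambda(\bz)$, which is the case for $f_{\bz}$. No interpolant of $\bz$ has a smaller Lipschitz constant, so that
\begin{equation}\label{eq:Vlip}
\mathcal{V}_{\rm Lip}=\{f\in\Lip: Sf=\bz,\ L(f)\le\Lambda(\bz)\}\ni f_{\bz}.
\end{equation}
This gives Items 2 and 3, where $\bz$ is unique because it is the sample vector of any solution. Item 1 follows because \eqref{eq:Vlip} has the form \eqref{eq:slices}.

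{\bf Item 4:} As in \cite{ADU}, we add a data point. Set $x_0=-\infty$ and $x_{M+1}=+\infty$. A point $(x,y)$ belongs to $\mathcal{R}_{m-1}\cap\mathcal{L}_m$ exactly when $x_{m-1}\le x\le x_m$ and
$$|y-z_j|\le L_{\min}|x-x_j|\quad\text{for } j\in\{m-1,m\}\cap\{1,\ldots,M\}.$$
By \eqref{eq:Vlip}, each point on the graph of a solution satisfies this for some $m$. Conversely, such a point either is one of the $(x_j,z_j)$ or can be added to them without creating a slope of magnitude greater than $L_{\min}$. The canonical interpolant of the resulting points passes through $(x,y)$ and belongs to \eqref{eq:Vlip}.

{\bf Item 5:} The solution $f_{\bz}$ is CPWL. If $f$ solves \eqref{eq:tvmin}, then $\TV(f)\le\TV(f_{\bz})=T(\bz)$. Theorem \ref{thm:key} gives $L(f)\le\Lambda(\bz)$, so $f$ belongs to \eqref{eq:Vlip}.
\end{proof}

\section{Proof of Theorem \ref{thm:hyb}}\label{app:hyb}
\begin{proof}
{\bf Solution Set:} Let $\bz$ be the unique minimizer of $F+\lambda T$ over the nonempty closed convex set $C=\{\bv\in\R^M:\Lambda(\bv)\le\bar L\}$. If $f$ is feasible, then $Sf\in C$ by \eqref{eq:trivial}, and Theorem \ref{thm:key} gives
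$$F(Sf)+\lambda\TV(f)\ \ge\ F(Sf)+\lambda T(Sf)\ \ge\ F(\bz)+\lambda T(\bz).$$
Equality holds throughout if and only if $Sf=\bz$ and $\TV(f)=T(\bz)$. Conversely, any $f$ with these two properties, such as $f_{\bz}$, is feasible, because Theorem \ref{thm:key} yields $L(f)=\Lambda(\bz)\le\bar L$. By the same theorem, $T(\bz)$ is the minimum in \eqref{eq:tvmin}. Hence,
$$\mathcal{V}_{\rm hyb}=\{f\in\BV: Sf=\bz,\ \TV(f)\le T(\bz)\}\ni f_{\bz}$$
is the solution set of \eqref{eq:tvmin}. It determines $\bz$, and it is convex and weak*-compact because it has the form \eqref{eq:slices}.

{\bf Extreme Points:} We use the standard perturbation behind theorems of Fisher--Jerome type \cite{FJ,UFW}. Let $f\in\mathcal{V}_{\rm hyb}$, and suppose that the support of $w={\rm D}^2f$ contains $M-1$ distinct points. Surround them by disjoint open intervals $B_1,\ldots,B_{M-1}$, and consider $h=\sum_j c_j\mathbf{1}_{B_j}$. The $M-2$ linear equations
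$$\int\varphi_m h\,{\rm d}w=0,\qquad m=2,\ldots,M-1,$$
have a solution $(c_j)$ with $\max_j|c_j|=1$. Define $g$ by ${\rm D}^2g=hw$ and $g(x_1)=g(x_2)=0$. Then $g\ne0$, and $Sg=\mathbf{0}$ by \eqref{eq:hat}. The two numbers
$$\TV(f\pm g)=\int(1\pm h)\,{\rm d}|w|$$
add up to $2T(\bz)$, and neither is less than $T(\bz)$. Thus, $f\pm g\in\mathcal{V}_{\rm hyb}$, and $f$ is not extreme. An extreme point is therefore CPWL with at most $M-2$ knots.
\end{proof}

\section{Proof of Theorem \ref{thm:sparse}}\label{app:sparse}
\begin{proof}
{\bf Construction:} In \eqref{eq:merge}, the coefficients $a_m$ and $a_{m+1}$ have the same sign. Hence, $\tau\in(x_m,x_{m+1})$, the two expressions agree outside this interval, and $|a_m+a_{m+1}|=|a_m|+|a_{m+1}|$. It follows that $f_{\rm sparse}$ interpolates $\bz$, has $K$ knots, and satisfies $\TV(f_{\rm sparse})=T(\bz)$. By Theorem \ref{thm:key}, it solves \eqref{eq:tvmin}.

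{\bf Lower Bound:} Let $Sf=\bz$ and ${\rm D}^2f=\sum_k b_k\delta(\cdot-\tau_k)$. By \eqref{eq:hat},
$$a_m=\sum_k b_k\varphi_m(\tau_k).$$
To each $m$ with $a_m\ne0$, we can thus assign a knot $\tau_k\in(x_{m-1},x_{m+1})$ whose weight $b_k$ has the sign of $a_m$. Two indices that receive the same knot are adjacent, since their intervals meet, and their coefficients have the same sign. Each knot therefore serves at most two indices, both in one run. The $j$th run then requires at least $\lceil n_j/2\rceil$ knots of its own, and $f$ has at least $K$ knots.
\end{proof}

\end{document}
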